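# A Converse to the Linear Convergence Theorem for Linearly Focusing Projection Algorithms in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounded linear regularity is the standard sufficient condition for linear convergence of projection algorithms. We prove a converse for the consistent multiple-sets split feasibility problem in $\mathbb R^d$. It covers simultaneous, cyclic and CQ-type algorithms with any number of sets and with exact or sub-gradient projections. The step sizes must stay in a compact part of the usual range, and linear focusing must hold uniformly on bounded sets. We show that the ratio of residual to error can never grow by more than a factor depending only on $d$, the operator norm and the parameters of the algorithm. Consequently, every R-linearly convergent run is Q-linear from its first iteration, and bounded linear regularity holds if and only if the runs starting in each bounded set have a common asymptotic linear rate. If the solution set is polyhedral, the rate need not be common. The equivalence for common rates extends to Hilbert spaces for the simultaneous sub-gradient projection algorithm when each constraint has a Slater point and a gradient that is Lipschitz on bounded sets. Three examples show that finite dimension, uniform focusing and the common rate cannot be omitted in general.

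**Keywords:** linear convergence; bounded linear regularity; linear focusing; multiple-sets split feasibility problem; sub-gradient projection

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_1,\dots,C_t\subseteq H_1$ and $Q_1,\dots,Q_{t'}\subseteq H_2$ be closed convex sets. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a point
$$x\in C=\bigcap_i C_i\quad\text{with}\quad Ax\in Q=\bigcap_j Q_j. \tag{1}$$
It includes the split feasibility problem [2] and the convex feasibility problem. We write every constraint as $A_ix\in D_i$, where $A_i$ is $I$ or $A$, and assume that the solution set $S$ is nonempty. The *residual* is
$$r(x):=\max_i d_{D_i}(A_ix).$$

For one set in each space, Byrne [3] introduced the CQ algorithm
$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big).$$
Yang [4] replaced the two sets by half-spaces built from sub-gradients, and Censor et al. [5] did so for (1). With a dynamic step size, this gives the simultaneous sub-gradient projection algorithm (SSPA) studied by Tian, Shi and Chen [6]:
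$$x_{n+1}=x_n-\gamma_n\sum_i\alpha_iA_i^*(I-P_{D_{i,n}})A_ix_n. \tag{2}$$
Here $\alpha_i>0$, and $D_{i,n}\supseteq D_i$ is a half-space.

The analysis in [6] follows the pattern set by Bauschke and Borwein [7]. One assumes *linear focusing*, meaning that the distance to each half-space is comparable to the distance to the original set. One also assumes *bounded linear regularity*, meaning that the residual controls the distance to $S$. Linear convergence follows. Further results of this kind are in [8–10].

Less is known about necessity. For linear subspaces, regularity is necessary for linear convergence from every initial point [11,12]. For alternating projections onto two convex sets, Luke, Teboulle and Thao [13] proved necessity, using the fact that the ratio of consecutive step lengths never decreases; see also [14]. A product space argument carries this over to plain averaged projections. Their theorems for general fixed point maps assume that the distance to the solution set contracts at every step. We know of no converse under R-linear convergence for cyclic projections onto three or more convex sets, or for half-space algorithms such as (2).

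The difficulty is that R-linear convergence concerns only the tail of a sequence. In the estimate $\|x_n-x^*\|\le\omega\sigma^n$, the constant $\omega$ may depend arbitrarily on $x_0$. A run could crawl through a badly conditioned region and become fast later.

In this paper we show that this cannot happen in $\mathbb R^d$ for linearly focusing algorithms with bounded steps (Algorithm 1).

- For every $z\in S$, the quotient $r(x_n)/\|x_n-z\|$ never grows by more than a fixed factor $\kappa$ (Theorem 1). Thus, if one halving of the error takes $N$ iterations, every later halving takes at least $cN$ (Corollary 1). The constants depend only on $d$, $\|A\|$ and the parameters of the algorithm, including its focusing constant.
- Each run either converges Q-linearly from the start or has error ratios tending to one (Theorem 2).
- Under uniform focusing, bounded linear regularity is equivalent to a common linear rate on bounded sets. If $S$ is polyhedral, for instance a single point, it is equivalent to linear convergence itself (Theorem 3).

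The equivalence for common rates also holds for the SSPA in Hilbert spaces when the constraints are smooth and each has a Slater point (Theorem 4). It fails for cyclic projections onto three compact convex sets in $\ell^2$. Extrapolated and long-step methods are outside our scope.

The quotient above is an analogue of the Dirichlet quotient of parabolic equations [15]. Our use of sphere packing resembles its use for self-contracted curves [16].

Section 2 contains definitions and lemmas. Section 3 describes the algorithms and proves the main results. Section 4 gives the three examples.

## 2. Preliminaries

Put $L:=\max\{1,\|A\|\}$. The function $r$ is convex and $L$-Lipschitz, and it vanishes exactly on $S$. A *ball* always means an open ball centered at a point of $S$. For a nonempty closed convex set $D$ we use the standard inequality [17]
$$\langle w-P_Dw,\;w-v\rangle\ge d_D(w)^2\qquad(v\in D). \tag{3}$$

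**Definition 1.** The *rate* of a sequence converging in norm to $x^*$ is $\limsup_n\|x_n-x^*\|^{1/n}$. The sequence *converges linearly* if its rate is less than $1$.

**Definition 2.** The MSSFP is *boundedly linearly regular* if for every ball $U$ there is $\tau>0$ such that $\tau\,d_S(x)\le r(x)$ for all $x\in U$.

In [6], the inequality $\tau d_S(x)\le d_Q(Ax)$ is required only for $x\in C$, although the iterates may leave $C$. Definition 2 implies that property, so our necessity results apply to it too.

**Lemma 1** (see [7]). *Let $f$ be continuous and convex, with $\partial f$ bounded on bounded sets, and let $f(\bar w)<0$. Put $D=\{f\le0\}$ and, for $\xi\in\partial f(w)$,*
$$D(w,\xi)=\{v:f(w)+\langle\xi,v-w\rangle\le0\}\supseteq D.$$
*For every bounded set there is $\beta>0$ such that $d_{D(w,\xi)}(w)\ge\beta d_D(w)$ for all $w$ in that set.*

**Proof.** We may assume $f(w)>0$. Then $(I-P_{D(w,\xi)})w=f(w)\xi/\|\xi\|^2$, which has norm $f(w)/\|\xi\|$. Convexity on the segment $[w,\bar w]$ gives $d_D(w)\le f(w)\|w-\bar w\|/|f(\bar w)|$. □

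The next definition isolates the property behind our Euclidean results. It compares the iterates with all points of the space, and not only with solutions.

**Definition 3.** Let $0<a\le b$. A sequence $\{x_n\}$ is *$(a,b)$-admissible* if
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-a\,r(x_n)^2+b\,r(x_n)\,r(y)\qquad(y\in H_1,\ n\ge0). \tag{4}$$

Given such a sequence and a point $z\in S$, we write
$$r_n=r(x_n),\qquad e_n=\|x_n-z\|,\qquad \nu_n=r_n/e_n\quad(\text{when }e_n>0).$$
Note that $\nu_n\le L$.

**Lemma 2.** *An $(a,b)$-admissible sequence has the following properties.*

*(i) $e_{n+1}^2\le e_n^2-ar_n^2$. If $H_1=\mathbb R^d$, the sequence converges to a point of $S$.*

*(ii) $\|x_{n+1}-x_n\|\le\sqrt b\,r_n$ and $\|x_{n+k}-x_n\|^2\le kb^2r_n^2/(4a)$.*

*(iii) $\|x_N-y\|^2\le\|x_n-y\|^2+b\,r(y)\sum_{l=n}^{N-1}r_l$ for $n\le N$ and $y\in H_1$.*

*(iv) If $\nu_l\ge\nu>0$ for $n\le l<N$, then $\sum_{l=n}^{N-1}r_l\le2e_n/(a\nu)$.*

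*(v) If $e_{n+1}>0$, then $\nu_{n+1}\le J\nu_n$, where $J:=2(1+L\sqrt b)$.*

**Proof.** For (i), take $y=z$ in (4). The sequence is then Fejér monotone with respect to $S$, and $r_n\to0$. In $\mathbb R^d$ it has a cluster point in $S$, which must be its limit.

For (ii), take $y=x_n$ and use $-ar_l^2+br_lr_n\le b^2r_n^2/(4a)$. Summing (4) gives (iii). By (i), we have $a\nu_le_lr_l\le2e_l(e_l-e_{l+1})$, which gives (iv).

For (v), suppose first that $\sqrt b\,\nu_n\le1/2$. Then (ii) gives $e_{n+1}\ge e_n/2$ and $r_{n+1}\le(1+L\sqrt b)r_n$. Otherwise $\nu_{n+1}\le L\le2L\sqrt b\,\nu_n$. □

By (ii), the sequence is constant once it reaches $S$.

A maximal $1/4$-separated subset of the unit sphere of $\mathbb R^d$ has at most $9^d$ points, by comparison of volumes. We can therefore fix a partition of the sphere into at most $9^d$ *cells* of diameter at most $1/2$.

**Lemma 3.** *Let $p_1,\dots,p_k\in\mathbb R^d$ be distinct, and suppose that*
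$$\|p_h-p_i\|\le\|p_j-p_i\|\qquad\text{whenever } i<j<h. \tag{5}$$
*Then $k\le2\cdot9^d+1$.*

**Proof.** Put $v_i=p_i-p_k$ for $i<k$. Suppose that the directions of $v_i,v_j,v_h$, with $i<j<h<k$, lie in one cell. Their pairwise cosines are then at least $7/8$.

By (5), $\|v_i\|\le\|v_j-v_i\|$, that is, $2\langle v_i,v_j\rangle\le\|v_j\|^2$. Hence $\|v_j\|\ge\frac74\|v_i\|$. In the same way, $\|v_h\|\ge\frac74\|v_j\|$. Moreover,
$$\|v_j-v_i\|^2\le\|v_j\|^2+\|v_i\|^2-\tfrac74\|v_i\|\|v_j\|\le\|v_j\|^2.$$
Using (5) again,
$$\|v_h\|\le\|v_h-v_i\|+\|v_i\|\le\|v_j-v_i\|+\|v_i\|\le\tfrac{11}7\|v_j\|,$$
a contradiction. So each cell contains the directions of at most two of the vectors $v_i$. □

## 3. Main Results

We treat the usual algorithms together.

---

**Algorithm 1.** Fix an integer $q\ge1$ and numbers $0<\lambda\le\Lambda$, $\varepsilon\in(0,2]$ and $\beta\in(0,1]$. Starting from $u_0\in H_1$, put
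$$u_{k+1}=u_k-\sum_i\lambda_{i,k}A_i^*(I-P_{D_{i,k}})A_iu_k,\qquad x_n=u_{nq}.$$
The indices $nq\le k<(n+1)q$ form the $n$th *sweep*. We require:

(i) The sets $D_{i,k}\supseteq D_i$ are closed and convex, $\lambda_{i,k}\ge0$, $\sum_i\lambda_{i,k}\le\Lambda$, and $\sum_i\lambda_{i,k}\|A_i\|^2\le2-\varepsilon$.

(ii) For each $n$, there are a constraint $i$ with $d_{D_i}(A_ix_n)=r(x_n)$ and indices $k,k'$ in the $n$th sweep such that
$$\lambda_{i,k}\ge\lambda,\qquad d_{D_{i,k}}(A_iu_{k'})\ge\beta\,d_{D_i}(A_iu_{k'}).$$

---

We call $\{x_n\}$ a *run*. Condition (ii) holds whenever each sweep uses every constraint with weight at least $\lambda$ and with linear focusing.

The SSPA (2) is the case $q=1$, $\lambda_{i,k}=\gamma_k\alpha_i$. For it we always assume
$$0<\underline\gamma\le\gamma_n\le\bar\gamma<2/\ell,\qquad \ell:=\sum_i\alpha_i\|A_i\|^2. \tag{6}$$
This allows the range $\bar\gamma<\min\{1,\|A\|^{-2}\}$ of [6], where $\ell=1+\|A\|^2$. The CQ algorithms of [3,4] have $q=2$. Cyclic, almost cyclic, block and remotest-set controls are also included.

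**Definition 4.** A *uniformly focusing method* is a family of runs, with at least one starting from each point of $H_1$, such that the runs starting in any given ball share the parameters $q,\lambda,\Lambda,\varepsilon,\beta$.

Exact projections give $\beta=1$. Condition (i) alone keeps a run inside every ball in which it starts, by (7) below. Hence Lemma 1 supplies a common $\beta$ for sub-gradient projections when each constraint has its own Slater point. No common Slater point is needed.

**Lemma 4.** *Every run is $(a,b)$-admissible with*
$$a=\frac{\varepsilon\beta^2}{(\lambda^{-1/2}+2L\sqrt{2q})^2},\qquad b=\frac{4q\Lambda}{\varepsilon}.$$

**Proof.** Note that $a\le2\Lambda\le b$. Put $g_{i,k}=(I-P_{D_{i,k}})A_iu_k$. Inequality (3) with $v=P_{D_i}A_iy\in D_{i,k}$ gives
$$\langle g_{i,k},A_i(u_k-y)\rangle\ge\|g_{i,k}\|^2-\|g_{i,k}\|\,r(y).$$
By the Cauchy–Schwarz inequality, $\|u_{k+1}-u_k\|^2\le(2-\varepsilon)\sum_i\lambda_{i,k}\|g_{i,k}\|^2$. Therefore
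$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2-\varepsilon\sum_i\lambda_{i,k}\|g_{i,k}\|^2+2r(y)\sum_i\lambda_{i,k}\|g_{i,k}\|. \tag{7}$$
Let $E^2$ be the sum of $\lambda_{i,k}\|g_{i,k}\|^2$ over all $i$ and all $k$ in the $n$th sweep. Summing (7), we obtain
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\varepsilon E^2+2\sqrt{q\Lambda}\,E\,r(y). \tag{8}$$
The choice $y=x_n$ shows that $E\le2\sqrt{q\Lambda}\,r(x_n)/\varepsilon$.

Any two points of the sweep are within $\sqrt{2q}\,E$ of each other. With $i,k,k'$ as in (ii), it follows that
$$r(x_n)\le\beta^{-1}\big(\|g_{i,k}\|+L\sqrt{2q}\,E\big)+L\sqrt{2q}\,E\le\beta^{-1}\big(\lambda^{-1/2}+2L\sqrt{2q}\big)E.$$
Inserting both bounds for $E$ in (8) gives (4). □

**Theorem 1.** *Let $H_1=\mathbb R^d$, let $\{x_n\}$ be $(a,b)$-admissible, and let $z\in S$. Put*
$$\kappa:=\big(16(1+L\sqrt b)\,b/a\big)^{4\cdot9^d}.$$
*Then*
$$\frac{r(x_N)}{\|x_N-z\|}\le\kappa\,\frac{r(x_m)}{\|x_m-z\|}\qquad\text{whenever } m\le N\text{ and }x_N\ne z. \tag{9}$$

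**Proof.** Translate so that $z=0$. We may assume $r_N>0$, and then $\nu_l>0$ for all $l\le N$. Put $M=8b/a$.

*Step 1: selection of times.* Set $n_0=m$. As long as $\nu_N\ge M\nu_{n_j}$, let $n_{j+1}$ be the smallest index such that $\nu_l\ge M\nu_{n_j}$ for all $l\in[n_{j+1},N]$. Then $n_j<n_{j+1}\le N$, and $\nu_{n_{j+1}}\le JM\nu_{n_j}$ by Lemma 2(v). The process stops at some $n_k$, and then
$$\nu_N\le(JM)^{k+1}\nu_m.$$
It suffices to show that $k+1\le4\cdot9^d$.

Write $p_j=x_{n_j}$. These points are distinct, because the numbers $\nu_{n_j}$ increase strictly. By construction,
$$\nu_l\ge M\nu_{n_i}\qquad\text{for } i<j\text{ and } n_j\le l\le N. \tag{10}$$
Call $p_j$ *far* if $\|p_j\|\ge4e_N$, and *near* otherwise.

*Step 2: far points.* Let $p_i,p_j$ be far, with $i<j$, and let $\theta_i,\theta_j$ be their directions. Put $y=\|p_j\|\theta_i$. Since $\|p_j\|\le\|p_i\|$, this point lies on the segment $[0,p_i]$. Convexity of $r$ gives $r(y)\le\nu_{n_i}\|p_j\|$. By (10) and Lemma 2(iii),(iv),
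$$\|x_N-y\|^2\le\|p_j-y\|^2+b\,\nu_{n_i}\|p_j\|\,\frac{2\|p_j\|}{aM\nu_{n_i}}=\Big(\|\theta_j-\theta_i\|^2+\frac14\Big)\|p_j\|^2.$$
On the other hand, $\|x_N-y\|\ge\frac34\|p_j\|$. Hence $\|\theta_j-\theta_i\|^2\ge5/16$, so $\theta_i$ and $\theta_j$ lie in different cells. There are at most $9^d$ far points.

*Step 3: near points.* Let $p_i$ be near, let $j>i$, and let $n_j\le l<N$. By (10),
$$r(p_i)=\nu_{n_i}\|p_i\|\le\frac{\nu_l}{M}\cdot4e_l=\frac a{2b}\,r_l.$$
Thus (4) with $y=p_i$ gives $\|x_{l+1}-p_i\|\le\|x_l-p_i\|$. The near points therefore satisfy (5), and Lemma 3 bounds their number by $2\cdot9^d+1$.

Altogether, $k+1\le3\cdot9^d+1\le4\cdot9^d$. □

We have not tried to optimize $\kappa$. Example 1 shows that it must tend to infinity with $d$. The following consequence involves only the errors.

**Corollary 1.** *In the setting of Theorem 1, suppose that $e_{m+N}\ge e_m/2>0$ with $N\ge1$. If $n\ge m+N$, $e_n>0$ and $e_{n+k}\le e_n/2$, then*
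$$k\ge\frac{a^2}{3b^2\kappa^2}\,N.$$

**Proof.** Lemma 2(i) gives $a\sum_{l=m}^{m+N-1}r_l^2\le\frac34e_m^2$. In this range $r_l\ge\nu_le_m/2$, so some $l$ has $\nu_l^2\le3/(aN)$. By Theorem 1, $\nu_n^2\le3\kappa^2/(aN)$. Lemma 2(ii) gives $e_n^2/4\le kb^2r_n^2/(4a)$, that is, $k\ge a/(b^2\nu_n^2)$. □

We next relate the rate of a single run to its smallest quotient.

**Theorem 2.** *Let $H_1=\mathbb R^d$, and let $\{x_n\}$ be $(a,b)$-admissible with $x_0\notin S$. Let $z$ be its limit and $\sigma$ its rate, and put $\nu_*=\inf\{\nu_n:e_n>0\}$. Then*
$$\tfrac a2\,\nu_*^2\le1-\sigma\le b\kappa^2\nu_*^2. \tag{11}$$
*Exactly one of the following holds.*

*(i) $\sigma<1$. With $\tau=\kappa^{-1}\sqrt{(1-\sigma)/b}$, for every $n\ge0$,*
$$r(x_n)\ge\tau e_n\ge\tau d_S(x_n)\qquad\text{and}\qquad e_{n+1}\le\sqrt{1-a\tau^2}\;e_n.$$

*(ii) $e_n>0$ for all $n$, $\nu_n\to0$, and $e_{n+1}/e_n\to1$.*

**Proof.** Lemma 2(i) gives $e_{n+1}^2\le(1-a\nu_*^2)e_n^2$. This proves the first inequality in (11).

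For the second, we may assume $\sigma<1$. Take $s\in(\sigma,1)$ and an index $m$ with $e_m>0$. Since $e_ls^{-l}\to0$, this quantity attains its maximum over $l\ge m$ at some index $n$. Then $e_n>0$, and $e_l\le s^{l-n}e_n$ for $l\ge n$.

By Theorem 1, $r_l\le\kappa\nu_me_l$ for all $l\ge m$. Apply Lemma 2(iii) with $y=x_n$ and let $N\to\infty$:
$$e_n^2\le b\,r_n\sum_{l\ge n}r_l\le\frac{b\kappa^2\nu_m^2}{1-s}\,e_n^2.$$
Letting $s\downarrow\sigma$ and taking the infimum over $m$ proves (11).

If $\sigma<1$, then $\nu_*\ge\tau$, which gives (i). If $\sigma=1$, the sequence does not terminate and $\nu_*=0$. Theorem 1 then forces $\nu_n\to0$. Finally, $1\ge e_{n+1}/e_n\ge1-\sqrt b\,\nu_n$ by Lemma 2. □

We can now prove the converse theorem.

**Theorem 3.** *Let $H_1=\mathbb R^d$, and fix a uniformly focusing method. The following are equivalent.*

*(a) The MSSFP is boundedly linearly regular.*

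*(b) For every ball $U$, there is $\sigma<1$ such that every run starting in $U$ has rate at most $\sigma$.*

*(c) For every ball $U$, there is $\sigma<1$ such that the initial points of the runs with rate at most $\sigma$ are dense in $U$.*

*If $S$ is polyhedral, these are also equivalent to:*

*(d) The initial points of the linearly convergent runs are dense in $\mathbb R^d$.*

*Quantitatively, let $U\not\subseteq S$ be a ball, with associated constants $a,b,\kappa$. Let $\tau_U=\inf_{U\setminus S}r/d_S$, and let $\sigma_U$ be the supremum of the rates of the runs starting in $U$. Then*
$$\tfrac a2\,\tau_U^2\le1-\sigma_U\le b\kappa^2\tau_U^2. \tag{12}$$

**Proof.** The implication (a)⇒(b) is the classical one. A run starting in $U$ stays in $U$. Taking $y=P_Sx_n$ in (4) gives
$$d_S(x_{n+1})^2\le(1-a\tau_U^2)\,d_S(x_n)^2.$$
Fejér monotonicity gives $\|x_{n+k}-x_n\|\le2d_S(x_n)$. This proves (a)⇒(b) and the first inequality in (12). Clearly (b) implies (c) and (d).

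If a run starting at $x\in U$ has rate at most $\sigma<1$, then Theorem 2(i) with $n=0$ gives
$$r(x)\ge\kappa^{-1}\sqrt{(1-\sigma)/b}\;d_S(x).$$
Both sides are continuous in $x$. This proves (c)⇒(a) and the second inequality in (12).

It remains to prove (d)⇒(a) for polyhedral $S$. For $z\in S$, consider the directional derivative
$$r'_z(w)=\lim_{s\downarrow0}\frac{r(z+sw)}s=\inf_{s>0}\frac{r(z+sw)}s.$$
It is continuous, sublinear and nonnegative. Let $K_z$ be its zero set, which is a closed convex cone, and let $K_z^\circ$ be the polar cone. Since $K_z\cap K_z^\circ=\{0\}$, compactness gives
$$\tau_z:=\inf\{r'_z(w):w\in K_z^\circ,\ \|w\|=1\}\in(0,\infty].$$

Let $z,z'$ lie in the relative interior of the same face of $S$. Then $z=\mu z'+(1-\mu)z''$ for some $z''\in S$ and $\mu\in(0,1)$. Hence $r(z+\mu sw)\le\mu\,r(z'+sw)$, so $r'_z\le r'_{z'}$. By symmetry, $r'_z=r'_{z'}$. As $S$ has finitely many faces, $\tau_S:=\inf_{z\in S}\tau_z>0$.

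Now let a run start in $U\setminus S$ and converge linearly to $z$. We claim that
$$\kappa\nu_0\ge\min\{\tau_S,\,b^{-1/2}\}. \tag{13}$$
If the run terminates, let $n$ be the last index with $e_n>0$. Lemma 2(ii) gives $\nu_n\ge b^{-1/2}$, and (13) follows from Theorem 1.

Otherwise, let $\theta$ be a cluster point of $\theta_n=(x_n-z)/e_n$. Theorem 2 gives $\nu_*>0$. For $w\in K_z$, apply Lemma 2(iii),(iv) with $y=z+e_nw$, let $N\to\infty$, and divide by $e_n^2$:
$$\|w\|^2\le\|\theta_n-w\|^2+\frac{2b}{a\nu_*}\cdot\frac{r(z+e_nw)}{e_n}.$$
The last term tends to zero, so $2\langle\theta,w\rangle\le1$ for all $w\in K_z$. Since $K_z$ is a cone, $\theta\in K_z^\circ$. Finally, $\kappa\nu_0\ge\nu_n\ge r'_z(\theta_n)$, and passing to the limit along the subsequence proves (13).

Since $\nu_0\le r(x_0)/d_S(x_0)$, condition (d) and continuity now give (a). □

In particular, suppose that the solution is unique and regularity fails. Then every uniformly focusing method has a nonempty open set of initial points from which no run converges linearly.

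For the SSPA with smooth constraints, a different argument removes the restriction on the dimension.

**Theorem 4.** *Let $H_1,H_2$ be arbitrary Hilbert spaces. Let $D_i=\{f_i\le0\}$, where each $f_i$ is convex, takes a negative value, and has a gradient that is Lipschitz on bounded sets. Consider the SSPA (2), (6) with $D_{i,n}=D_i(A_ix_n,\nabla f_i(A_ix_n))$, in the notation of Lemma 1.*

*For every ball $U$, there is a constant $\kappa$ such that (9) holds for all runs starting in $U$ and all $z\in S\cap\overline U$. Consequently, statements (a), (b) and (c) of Theorem 3 are equivalent, with convergence understood in norm.*

**Proof.** By Lemmas 1 and 4, the runs starting in $U$ are $(a,b)$-admissible with common constants. Let
$$p(x)=\tfrac12\sum_i\alpha_id_{D_i}(A_ix)^2.$$
Its gradient $\sum_i\alpha_iA_i^*(I-P_{D_i})A_i$ is $\ell$-Lipschitz.

*Step 1: comparison with a gradient step.* Fix a constraint, drop its index, and let $w\notin D$ range over a bounded set. Put $v=P_Dw$ and $\rho=\|w-v\|$. The Slater point bounds $\|\nabla f(w)\|$ and $\|\nabla f(v)\|$ away from zero. It also gives $w-v=\rho\nabla f(v)/\|\nabla f(v)\|$. Hence
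$$f(w)=\rho\|\nabla f(v)\|+O(\rho^2),\qquad\nabla f(w)=\nabla f(v)+O(\rho),$$
and so $f(w)\nabla f(w)/\|\nabla f(w)\|^2=w-v+O(\rho^2)$. Thus there is $K$, common to all runs starting in $U$, such that
$$x_{n+1}=x_n-\gamma_n(\nabla p(x_n)+\eta_n),\qquad\|\eta_n\|\le Kp(x_n).$$

*Step 2: one iteration.* Translate so that $z=0$, and put $\mu_n=2p(x_n)/e_n^2$. Then $\mu_n\le\ell$ and
$$(\min_i\alpha_i)\,\nu_n^2\le\mu_n\le\Big(\sum_i\alpha_i\Big)\nu_n^2. \tag{14}$$
Let $\delta=2-\bar\gamma\ell$. Choose $\bar\mu>0$ so small that $\bar\gamma\bar\mu\le\min\{\delta,1\}/2$ and $4b\bar\mu\le\min_i\alpha_i$. Suppose that $\mu_n\le\bar\mu$. Lemma 2(ii) then gives $e_{n+1}\ge e_n/2$.

Put
$$\varphi=p-\tfrac{\mu_n}2\|\cdot\|^2,\qquad s=1-\gamma_n\mu_n\in[\tfrac12,1],\qquad\zeta=\nabla\varphi(x_n)+\eta_n.$$
Then $\varphi(x_n)=0$ and $x_{n+1}=sy$, where $y=x_n-(\gamma_n/s)\zeta$. The descent inequality for $p$ gives
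$$\varphi(y)\le\frac{\gamma_n}s\Big(\langle\eta_n,\zeta\rangle-\frac{2-\gamma_n\ell-\gamma_n\mu_n}{2s}\|\zeta\|^2\Big)\le\frac{\gamma_n}s\Big(\|\eta_n\|\|\zeta\|-\frac\delta4\|\zeta\|^2\Big)\le\frac{\gamma_n\|\eta_n\|^2}{s\delta}.$$
Each function $d_{D_i}(A_i\,\cdot)$ is convex and vanishes at $0$, so $p(sy)\le s^2p(y)$. Therefore $\varphi(x_{n+1})\le s^2\varphi(y)\le\bar\gamma K^2p(x_n)^2/\delta$, and
$$\mu_{n+1}=\mu_n+\frac{2\varphi(x_{n+1})}{e_{n+1}^2}\le\mu_n\Big(1+\frac{4\bar\gamma K^2}{\delta}\,p(x_n)\Big). \tag{15}$$

*Step 3: conclusion.* By Lemma 2(i), $\sum_np(x_n)$ is bounded uniformly over the runs starting in $U$. So the product of all the factors in (15) is at most a constant $G$. If $\mu_m\le\bar\mu/G$, induction gives $\mu_N\le G\mu_m$ for all $N\ge m$. Otherwise, $\mu_N\le\ell\le(\ell G/\bar\mu)\mu_m$. With (14), this proves (9).

The proof of Theorem 2 for a norm convergent run uses only Lemma 2 and (9) with $z$ equal to the limit, which lies in $S\cap\overline U$. The equivalence of (a), (b) and (c) now follows as in Theorem 3. □

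We leave open whether Theorem 4 extends to nonsmooth constraint functions with Slater points.

## 4. Examples

We show that finite dimension, uniform focusing and the common rate are each needed in Theorem 3.

**Example 1 (infinite dimension).** *For any positive sequence $\{\phi_k\}$, there are compact convex sets $C_1,C_2,C_3\subseteq\ell^2$ that meet only at $0$ and are not boundedly linearly regular, although their cyclic projection iterates satisfy $\|u_k\|\le\phi_k$ for all $k\ge1$ and all $u_0$.*

We use a function familiar from the theory of Ritt operators [18]:
$$\psi(\zeta)=1-(1-\zeta)^{1/3}=\sum_{k\ge1}\psi_k\zeta^k,\qquad\psi_k>0,\quad\sum_k\psi_k=1.$$
For $|\zeta|\le1$, the number $(1-\zeta)^{1/3}$ has argument in $[-\pi/6,\pi/6]$ and modulus less than $3/2$. Hence
$$1+2\operatorname{Re}(\omega\psi(\zeta))\ge0\qquad\text{whenever }\omega^3=1. \tag{16}$$

Fix $j\ge1$. Let $\Psi$ be the strictly lower triangular $j\times j$ matrix with entries $\Psi_{kl}=\psi_{k-l}$ for $k>l$, so that $\Psi^j=0$. Put
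$$\Gamma=\begin{pmatrix}I&\Psi^T&\Psi\\ \Psi&I&\Psi^T\\ \Psi^T&\Psi&I\end{pmatrix}.$$
This block circulant matrix is unitarily equivalent to the direct sum of the matrices $I+\omega\Psi+\bar\omega\Psi^T$ with $\omega^3=1$. The quadratic form of such a summand at $\xi\in\mathbb C^j$ is the mean, over the unit circle, of
$$\big(1+2\operatorname{Re}(\omega\psi(\zeta))\big)\Big|\sum_k\xi_k\zeta^k\Big|^2.$$
By (16), $\Gamma$ is positive semidefinite.

Write $\Gamma^{1/2}=[W_1\ W_2\ W_3]$. Each $W_i:\mathbb R^j\to\mathbb R^{3j}$ is an isometry; let $V_i^j$ be its range. With indices taken modulo $3$,
$$P_{V^j_{i+1}}W_i\xi=W_{i+1}\Psi\xi. \tag{17}$$
For $\xi=j^{-1/2}(1,\dots,1)$ and $i=2,3$,
$$\|W_1\xi-W_i\xi\|^2=2-2\sum_{k<j}\psi_k\Big(1-\frac kj\Big)\longrightarrow0\qquad(j\to\infty). \tag{18}$$

Now put $\rho_j=2^{-j}\min_{k\le j}\phi_k$. In the Hilbert sum $\bigoplus_j\mathbb R^{3j}$, define the compact convex sets
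$$C_i=\{(u^j)_j:\ u^j\in V_i^j,\ \|u^j\|\le\rho_j\text{ for all }j\}.$$
The projections act blockwise. After the first projection, the norm constraints have no further effect. By (17), block $j$ of $u_k$ vanishes for $k>j$. Hence
$$\|u_k\|^2\le\sum_{j\ge k}\rho_j^2\le\phi_k^2.$$
In particular $u_k\to0$ from every initial point, so $S=\{0\}$. However, (18) shows that the points $v_j=\rho_jW_1\xi$, placed in block $j$, satisfy $r(v_j)/d_S(v_j)\to0$.

A single block gives a terminating run in $\mathbb R^{3j}$, with $a,b,L$ independent of $j$ and with $\nu_0\to0$ as $j\to\infty$. By (11), no constant $\kappa$ in Theorem 1 works in all dimensions.

**Example 2 (nonuniform focusing).** *There is a split feasibility problem in $\mathbb R^2$ with a unique solution that is not boundedly linearly regular, although the SSPA, with a standard choice of sub-gradients, converges with rate $3/4$ from every other point.*

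Let $C=\mathbb R^2$, and define $A:\mathbb R^2\to\mathbb R\times\mathbb R^2$ by $Ay=(0,y)$. Put
$$w=\tfrac1{\sqrt2}(-1,1),\qquad g(y)=2\|y\|-\langle w,y\rangle,\qquad R=[0,\infty)\times\{0\}.$$
Let $Q=\{f\le0\}$, where $f$ is the convex function
$$f(s,y)=\max\Big\{36\max\{-y_2,0\}^2,\ \tfrac{25}{16}d_R(y)^2,\ g(y)^2-s\Big\}.$$
Then $S=\{0\}$. For $y\in R$ we have $r(y)\le g(y)^2\le9\|y\|^2$, so regularity fails.

Run (2) with $\gamma_n\alpha_i=1/2$, using the gradient of the first maximal term of $f$. For $y\ne0$ there are three cases.

*Case 1: $g(y)\le-6y_2$.* This inequality defines a convex cone $B$ containing $-w$. Here the first term is used, and the step is $(y_1,y_2)\mapsto(y_1,\frac34y_2)$. If $y_1=0$, the run stays in $B$ and has rate $3/4$. Otherwise it leaves $B$ after finitely many steps, because $\|y\|\le6|y_2|$ on $B$.

*Case 2: $\langle w,y\rangle\ge\frac34\|y\|$.* This cone lies in the second quadrant, where $d_R(y)=\|y\|$. The second term is used, and the step is $y\mapsto\frac34y$. The run stays in the cone and has rate $3/4$.

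*Case 3: all other $y$.* The third term is used. Since $\nabla g(y)=2y/\|y\|-w$ has norm in $[1,3]$, the step is
$$y^+=y-u\|y\|\nabla g(y)=(1-2u)y+u\|y\|w,\qquad u=\frac{g(y)^3}{\|y\|\big(1+4g(y)^2\|\nabla g(y)\|^2\big)}\in\big(0,\tfrac14\big].$$
Thus the direction of $y$ moves along the shorter arc toward $w$. The directions outside $B$ form an arc containing $w$ but not $-w$, so the run never returns to $B$.

Let $\chi<\pi$ be the angle between $y$ and $w$. As $\|y^+\|\le\|y\|$, we have $\chi-\chi^+\ge u\sin\chi$. If Case 3 persisted forever, $\sin\chi$ would stay bounded away from zero, and so $\sum u<\infty$. Since $\|y^+\|\ge(1-3u)\|y\|$, the norms would stay bounded away from zero. Then so would $u$, a contradiction. Hence the run reaches Case 2.

Each run is linearly focusing, because its cuts eventually have depth $\|y\|/2$. Only a common constant $\beta$ is missing. By Theorem 3, the CQ algorithm with exact projections fails to converge linearly from an open set of initial points on this same problem.

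**Example 3 (no common rate).** *There is a split feasibility problem in $\mathbb R^2$ that is not boundedly linearly regular, although every admissible sequence converges linearly.*

The geometry is in the spirit of the examples in [19]. Fix a unit vector $u_0\in\mathbb R^2$. On the unit circle, put $\vartheta(u)=\|u-u_0\|/2$ for $u\ne u_0$, and $\vartheta(u_0)=1$. Keep $C$ and $A$ from Example 2, and let
$$h(y)=\sup_{\|u\|=1}\vartheta(u)\max\{\langle u,y\rangle-1,0\},\qquad Q=\{(s,y):s\ge h(y)\}.$$
Then $S$ is the closed unit disc, and $h/\sqrt2\le r\le h$. For $u\ne u_0$, continuity of $\vartheta$ at $u$ gives
$$\limsup_{s\downarrow0}\frac{h((1+s)u)}s\le\vartheta(u).$$
The right side can be arbitrarily small, so regularity fails.

Let a nonterminating admissible sequence converge to $z$. Fejér monotonicity gives $\|z-y\|\le\|x_n-y\|$ for $y=(x_n-z)/e_n\in S$. Expanding, we get
$$\langle z,x_n-z\rangle\ge e_n-e_n^2/2.$$
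Hence $\|z\|=1$, and $r(x_n)\ge\vartheta(z)e_n/(2\sqrt2)$ for large $n$. Lemma 2(i) now gives linear convergence.
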